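\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ARP}{A_{R\text{-}P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Networks of Reward--Penalty Units]{Networks of Reward--Penalty Units:\\ Effective Objective, Dynamics, and Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The associative reward--penalty rule $\ARP$ of Barto and Anandan (1985) trains stochastic units from one broadcast bit of reward. It is REINFORCE plus a penalty of weight $\lambda$, which in simulations frees networks from local optima. Convergence was proved for a single unit, and the case of networks has remained open. We prove global optimality for every feedforward network whose probability of success can be brought arbitrarily close to one: for all small $\lambda>0$, every constant step size in $(0,1]$ and every initialization, the fraction of rewarded steps tends to one almost surely. This fails at $\lambda=0$. For teams of $n$ units without inputs, the largest penalty that always works is $1/(n-1)$. The hypothesis cannot be relaxed: in a three-unit game with optimum $1-\eta$, every small penalty gives long-run reward at most $2\eta$. With decreasing step sizes, teams ascend an explicit potential and their probability of success converges, whereas three units with inputs can oscillate forever.
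\end{abstract}

\maketitle

\section{Introduction}

In many reinforcement learning problems, several decisions are judged together by a single bit that reports success or failure. The decisions may be the outputs of the neurons of a network or the actions of the agents in a team. Each decision maker sees only its own input, its own action and the common reward.

The associative reward--penalty rule $\ARP$ \cite{BA85} is one of the first algorithms for this problem. After a success, each unit moves toward the action it took. After a failure, it moves toward the opposite action, with a step that is smaller by a factor $\lambda$. Barto and Anandan proved that a single unit with linearly independent inputs converges, and that its limit becomes optimal as $\lambda\to0$. In simulations, layered networks of these units learn nonlinear tasks \cite{B85,BAA86}, and the rule became a standard biologically plausible alternative to backpropagation \cite{MAJ91}.

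Williams \cite{W92} showed that the case $\lambda=0$ is an instance of REINFORCE, and so follows the gradient of the expected reward. In experiments, however, this case gets stuck in local optima, and a small $\lambda>0$ does better; see \cite{B85}, \cite[\S7.4]{HKP91} and \cite[Ch.~15]{SB18}. This leaves a question that, to our knowledge, has been open since 1985. \emph{Does a network of $\ARP$ units with $\lambda>0$ converge, and does the penalty take it to the global optimum?}

Later work treats other rules or a single learner. Reward--inaction teams and policy gradient play in potential games have guarantees of convergence to Nash equilibria, which may be poor \cite{SPT94,Z22}. Global guarantees for networks were obtained by adding Langevin noise to the gradient \cite{PT95,TP95}, and for games by designing different payoff-based dynamics \cite{MYP14}. Reward--penalty automata have been analyzed in zero-sum games \cite{LN82} and for one two-armed bandit \cite{LP08}. None of these results covers the original rule in a network.

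We answer the question in four parts.
\begin{enumerate}
\item \textbf{Effective Objective (Sec.~\ref{sec:obj}).} For a team, the mean update is the probability of failure times the gradient of an explicit barrier potential.
\item \textbf{Global Optimality (Sec.~\ref{sec:global}).} If a feedforward network of any depth can succeed with probability arbitrarily close to one, then a small penalty and a constant step size make its average reward tend to one. This is the main result. For teams we find the exact range of $\lambda$.
\item \textbf{Failure under Noise (Sec.~\ref{sec:noise}).} If the best probability of success is $1-\eta$, a small penalty can take three units to a long-run reward of at most $2\eta$.
\item \textbf{Convergence and Oscillation (Sec.~\ref{sec:decr}).} With decreasing step sizes, the probability of success of a team converges, and fractional certificate complexity governs whether the limit can be one. Units with inputs need not converge.
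\end{enumerate}

\section{Reward--Penalty Learning as Ascent on a Barrier Potential}\label{sec:obj}

\subsection{The Rule}

At each step a context $\omega$ is drawn from a distribution $\rho$ that is positive on a finite set. Units $i=1,\dots,n$ then act in order. Unit $i$ has its own weight vector, and its input is a fixed function of $(\omega,x_1,\dots,x_{i-1})$, where $x_j\in\{0,1\}$ is the output of unit $j$. This covers every feedforward architecture without weight sharing.

We call $\alpha=(\omega,x_1,\dots,x_{i-1})$ a \emph{node} of level $i$. Stack all weights into $w\in\R^m$, and pad the input at $\alpha$ with zeros to get $\phi_\alpha\in\R^m$. At node $\alpha$ the unit outputs $x_\alpha=1$ with probability $p_\alpha$, where
\[
\theta_\alpha=\ip{w}{\phi_\alpha},\qquad p_\alpha=\sigma(\theta_\alpha)=\frac1{1+e^{-\theta_\alpha}},\qquad q_\alpha=1-p_\alpha .
\]
An \emph{episode} $y=(\omega,x)$ passes through $n$ nodes, written $\alpha\in y$, and has probability $\pi_w(y)$. It earns reward $r=1$ with probability $d(y)$, and $r=0$ otherwise. The probabilities of success and failure are
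\[
J(w)=\sum_y\pi_w(y)d(y),\qquad F(w)=1-J(w).
\]
We exclude the trivial task $d\equiv1$, so $F>0$. For a penalty $\lambda\in(0,1]$ and step sizes $a_t\in(0,1]$, the rule is
\begin{equation}\label{eq:arp}
w_{t+1}=w_t+a_t\Xi_t,\qquad \Xi=\sum_{\alpha\in y}\xi_\alpha\phi_\alpha,\qquad
\xi_\alpha=r(x_\alpha-p_\alpha)+\lambda(1-r)(1-x_\alpha-p_\alpha).
\end{equation}
Let $B=\sqrt n\max_\alpha\|\phi_\alpha\|$. After a success, $\Xi=\nabla\log\pi_w(y)$ and $\|\Xi\|\le B$. After a failure, $\|\Xi\|\le\lambda B$. The average reward is $\bar r_N=\frac1N\sum_{t<N}r_t$.

\subsection{The Effective Objective of a Team}

A \emph{team} is a network with one context in which every unit has the constant input $1$. Its state is the vector of logits $\theta\in\R^n$, and its task is a \emph{game} $d:\{0,1\}^n\to[0,1]$. Define
\begin{equation}\label{eq:psi}
\Psi(\theta)=-(1+\lambda)\log F(\theta)+\lambda\sum_{i=1}^n\log(p_iq_i).
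\end{equation}
The growth of $\Psi$ depends on the number
\begin{equation}\label{eq:tau}
\tau=\min_{x:\,d(x)=1}\ \min\Big\{\sum_iu_i\ :\ u\ge0,\ \sum_{i:\,x'_i\ne x_i}u_i\ge1\text{ whenever }d(x')<1\Big\},
\end{equation}
with $\tau=\infty$ if $\max d<1$. The inner minimum is the fractional certificate complexity at $x$ of the Boolean function $\one\{d=1\}$ \cite{T13,GSS16}.

\begin{proposition}[Effective Objective]\label{prop:pot}
For every team the following hold, with constants $c,C>0$ depending on $d$ and $\lambda$.
\begin{enumerate}
\item The mean update $b(\theta)=\E\,\xi$ equals $F(\theta)\nabla\Psi(\theta)$. In coordinates,
\begin{equation}\label{eq:drift}
b_i=(1+\lambda)\,\partial_iJ+\lambda F\,(1-2p_i).
\end{equation}
\item $\Psi$ is analytic, its gradient and Hessian are bounded, and $|\Psi-\ip{\theta}{\nabla\Psi}|\le C$.
\item If $\tau>1+1/\lambda$, then $\Psi\le C-c\|\theta\|$. If $\tau<1+1/\lambda$, then $\sup\Psi=\infty$.
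\end{enumerate}
\end{proposition}

Thus the penalty acts as a logarithmic barrier whose strength is proportional to the current probability of failure. It restores exploration while the learner fails, and it vanishes when the learner succeeds. The function $\Psi$ has the form of Karmarkar's potential \cite{K84}, and Hofbauer \cite{H85} found a related potential for selection with mutation. Splitting an update over success and failure to identify its effective objective is done for GRPO in \cite{M25}.

\section{Constant Step Sizes: Global Optimality of Networks}\label{sec:global}

In this section and the next, $a_t=a\in(0,1]$. For $w^*\in\R^m$ write $\theta^*_\alpha=\ip{w^*}{\phi_\alpha}$. We call $w^*$ a \emph{teacher} if:
\begin{itemize}
\item[(T1)] $d(y)=1$ for every episode that has $x_\alpha=\one\{\theta^*_\alpha>0\}$ at all of its nodes with $\phi_\alpha\ne0$;
\item[(T2)] at every node $\alpha$ of level $i$ with $\phi_\alpha\neq0$,
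\[
|\theta^*_\alpha|\ge2+2\sum_{j>i}\ \max_{\beta\text{ of level }j}|\theta^*_\beta| .
\]
\end{itemize}
Condition (T2) is only a choice of scale for each unit. The learner has no access to the teacher.

\begin{theorem}[Global Optimality]\label{thm:global}
Consider any feedforward network and task with $\sup_wJ(w)=1$. Then a teacher exists. For any teacher $w^*$, any penalty with
\[
0<\lambda\le\frac1{4B\|w^*\|},
\]
any $a\in(0,1]$ and any $w_0$, we have $\bar r_N\to1$ almost surely.
\end{theorem}

The theorem allows hidden layers, linearly dependent inputs and any number of local optima. In particular, it applies whenever the reward checks the output against a target function that the network can represent.

The proof has two parts. First, the penalty keeps the logits met on failing episodes bounded on average. In the limit, saturated units are therefore never involved in a failure, and the teacher can complete them to a perfect policy. Second, from any such limit state, the next $T$ steps contain at most $T^{1/4}$ failures with probability at least of order $T^{-1/2}$. A stationary process with a positive failure rate cannot have quiet stretches that often.

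\begin{remark}[The penalty is necessary]\label{rem:zero}
Take $\lambda=0$ and a team with $d(11)=1$, $d(00)=1/2$ and $d=0$ elsewhere. After $k$ rewards, all earned at $00$, we have $e^{-\theta_i}\ge ck$. The next reward is then earned at $11$ with probability $O(k^{-2})$. These probabilities are summable, so $\bar r_N\to1/2$ with positive probability.
\end{remark}

\subsection{The Exact Range of the Penalty for Teams}

Some upper bound on $\lambda$ is also needed, because one unit's mistake pushes the other $n-1$ units away from correct actions.

\begin{theorem}[Sharp Penalty Threshold]\label{thm:sharp}
Consider a team of $n\ge2$ units and any $\theta_0$.
\begin{enumerate}
\item If $\lambda\le1/(n-1)$, then $\E\bar r_N\to1$ for every game with $\max d=1$ and every $a\in(0,1]$.
\item If $\lambda>1/(n-1)$ and $d(x)=x_1\cdots x_n$, then $\limsup_N\E\bar r_N<1$ for all sufficiently small $a$.
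\end{enumerate}
\end{theorem}

\section{Noisy Rewards: Selection of a Poor Local Optimum}\label{sec:noise}

A learning rule is called $\varepsilon$-optimal if, on each task, its parameters can be chosen to bring its long-run reward arbitrarily close to the optimum. Theorem~\ref{thm:global} suggests that $\ARP$ networks might have this property on all tasks. They do not.

\begin{theorem}[Teams Are Not $\varepsilon$-Optimal]\label{thm:noise}
Fix $\eta\in(0,1/8]$. Consider the three-unit game with
\[
d(x)=\eta,\quad0,\quad\tfrac12,\quad1-\eta\qquad\text{for}\qquad x_1+x_2+x_3=0,\ 1,\ 2,\ 3 .
\]
There are $\lambda_0,c>0$, depending only on $\eta$, such that for every $a\in(0,1]$ and every $\theta_0$,
\[
\limsup_N\E\bar r_N\le
\begin{cases}2\eta,&0<\lambda\le\lambda_0,\\ 1-\eta-c,&\lambda_0<\lambda\le1.\end{cases}
\]
\end{theorem}

The conclusion holds even if the team starts next to the global optimum $111$. Put $\Lambda=\log(1/\lambda)$. At $111$, single deviations are often rewarded, and the team can leave in time $e^{O(\Lambda/a)}$. At $000$, only joint deviations are rewarded, and leaving takes time $e^{\Omega(\Lambda^2/a)}$. The team therefore settles on the sharper optimum, although it is much lower.

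\section{Decreasing Step Sizes: Convergence and Oscillation}\label{sec:decr}

We now take $a_t=a(t+1)^{-\nu}$, a schedule of the kind used in the single-unit theorem of \cite{BA85}.

\begin{theorem}[Convergence of Teams]\label{thm:team}
Let $\nu\in(3/4,1]$. For every team and every $\theta_0$, almost surely either $\theta_t$ converges to a critical point of $\Psi$, or $\|\theta_t\|\to\infty$ and $J(\theta_t)\to1$. Moreover:
\begin{enumerate}
\item If $\tau>1+1/\lambda$, then almost surely $\lim_tJ(\theta_t)\le1-c$, where $c>0$ depends only on $d$ and $\lambda$.
\item If $\tau<1+1/\lambda$, then $J(\theta_t)\to1$ with positive probability. This probability tends to one as $\Psi(\theta_0)\to\infty$.
\end{enumerate}
\end{theorem}

For conjunction and parity, $\tau=n$, which gives the threshold $1/(n-1)$ again. For the majority of an odd number of bits, $\tau\le2n/(n+1)<2$. Sure success is then possible for every $\lambda\le1$, however large the team is.

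With several contexts, each context weights its barrier by its own probability of failure. The sum of these terms can rotate.

\begin{theorem}[Networks Need Not Converge]\label{thm:osc}
There is a task with three units, two weights per unit, nine contexts and deterministic rewards with the following property. For every $\lambda\in(0,1]$, every $\nu\in(1/2,1]$ and every $w_0$, almost surely the weights stay bounded, and neither the weights nor the action probabilities converge.
\end{theorem}

\section{Discussion and Conclusion}

Table~\ref{tab:sum} in the Appendix collects the results. A small penalty makes $\ARP$ globally optimal on every task that the network can solve perfectly, and this guarantee does not survive an arbitrarily small amount of unavoidable failure.

Theorem~\ref{thm:global} is asymptotic. It gives no bound on the learning time, and its range of $\lambda$ can be exponentially small in $n$. We also leave open the boundary case $\tau=1+1/\lambda$ in Theorem~\ref{thm:team}, and whether teams of two units are $\varepsilon$-optimal.

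\medskip\noindent\textbf{Practical Takeaways.}
\begin{itemize}
\item \textbf{Size of the penalty.} It must be positive, and it should scale like $1/n$ when all $n$ decisions have to be correct.
\item \textbf{Reward noise.} When some failure is unavoidable, reducing $\lambda$ can make the long-run outcome much worse than the optimum.
\item \textbf{Step sizes.} Decreasing the step size does not ensure convergence once the units have inputs.
\end{itemize}

\appendix

\section*{Summary}
\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Steps & Task & Penalty & Outcome\\
\midrule
constant & network, $\sup J=1$ & small $\lambda>0$ & $\bar r_N\to1$ a.s.\\
constant & team, $\max d=1$ & $0<\lambda\le1/(n-1)$ & $\E\bar r_N\to1$; the range is sharp\\
constant & team, $\max d=1-\eta$ & small $\lambda>0$ & reward can be at most $2\eta$\\
decreasing & team & $1+1/\lambda>\tau$ & $J\to1$ with positive probability\\
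decreasing & team & $1+1/\lambda<\tau$ & $J$ converges to a limit below $1$\\
decreasing & units with inputs & any $\lambda>0$ & can oscillate a.s.\\
\bottomrule
\end{tabular}
\caption{Long-run behavior of $\ARP$.}\label{tab:sum}
\end{table}

\section{Preliminaries and Proofs of Section \ref{sec:obj}}

We write $\Delta V$ for the one-step change of a function $V$ of the state, and $\E\Delta V$ for its expectation given the past. For constant step sizes, $P$ is the transition operator. The all-ones vector is $\one$, and $\ee_k$ is a basis vector. The constants $c,C>0$ may change from line to line. For a team, the rule is invariant under the relabeling $(x_i,\theta_i)\mapsto(1-x_i,-\theta_i)$ of any unit.

\begin{lemma}[One Step of a Team]\label{lem:step}
In a step of size $a\le1$, each of $e^{\theta_i}$ and $e^{-\theta_i}$ increases by at most $2a$. If $\theta_i\ge0$, then $e^{\theta_i}$ decreases by at least $\frac a4e^{\theta_i}$ when $(x_i,r)=(0,1)$, and by at least $\frac{a\lambda}4e^{\theta_i}$ when $(x_i,r)=(1,0)$.
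\end{lemma}

\begin{proof}
For $(x_i,r)=(1,1),(0,1),(0,0),(1,0)$ we have $\xi_i=q_i,\,-p_i,\,\lambda q_i,\,-\lambda p_i$. Use $e^{\theta_i}q_i=p_i$, together with $e^z-1\le2z$ and $1-e^{-z}\ge z/2$ on $[0,1]$.
\end{proof}

\begin{lemma}[Change of Measure]\label{lem:kl}
Over a finite horizon, replace the law of each episode by another law that may depend on the past. Suppose the expected sum of the KL divergences of the new laws from the true ones is at most $H$. Then an event of probability at least $1/2$ for the modified process has probability at least $e^{-2H}/4$ for the true process.
\end{lemma}

\begin{proof}
For such an event $E$, the chain rule and data processing give $H\ge\frac12\log(1/\PP(E))-\log2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pot}]
(1) The score of unit $i$ is $x_i-p_i$. Hence $\E[r(x_i-p_i)]=\partial_iJ$ and $\E[(1-r)(x_i-p_i)]=-\partial_iJ$. Writing $1-x_i-p_i=(1-2p_i)-(x_i-p_i)$ gives \eqref{eq:drift}. This equals $F\,\partial_i\Psi$, because $\partial_i\log(p_iq_i)=1-2p_i$.

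(2) Let $A_0=\log\sum_xe^{\ip{\theta}{x}}$ and $A_1=\log\sum_x(1-d(x))e^{\ip{\theta}{x}}$. Then
\[
\Psi=(1-\lambda)A_0-(1+\lambda)A_1+\lambda\sum_i\theta_i .
\]
The gradient and Hessian of each $A_k$ are the mean and covariance of a distribution on $\{0,1\}^n$. The difference $A_k-\ip{\theta}{\nabla A_k}$ is the entropy of that distribution, plus its mean of $\log(1-d)$ when $k=1$. All of these are bounded.

(3) Let $\hat x_i=\one\{\theta_i\ge0\}$, and put $M(\theta)=\min_{x:\,d(x)<1}\sum_{i:\,x_i\ne\hat x_i}|\theta_i|$. We have $\pi_\theta(\hat x)\ge2^{-n}$, and flipping bit $i$ of $\hat x$ multiplies the probability by $e^{-|\theta_i|}$. Therefore
\[
\Psi=(1+\lambda)M(\theta)-\lambda\|\theta\|_1+O(1).
\]
If $M(\theta)>0$, then $d(\hat x)=1$ and $u_i=|\theta_i|/M(\theta)$ is feasible in \eqref{eq:tau}. So $M(\theta)\le\|\theta\|_1/\tau$, which proves the first claim. For the second, relabel so that \eqref{eq:tau} is attained at $x=\one$, with weights $u$. Then $M(Ru)\ge R$ for $R>0$, and
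\begin{equation}\label{eq:ray}
\Psi(Ru)\ge(1+\lambda-\lambda\tau)R-C.
\end{equation}
The right side tends to infinity with $R$.
\end{proof}

\section{Global Optimality: Proofs of Section \ref{sec:global}}

\subsection{A Descent Lemma}

The next lemma is a uniform version of the chain-rule argument for subgradient methods \cite{DDKL20}. Its point is that $\kappa$ depends on neither the functions nor the length of the interval.

\begin{lemma}\label{lem:dc}
Let $L\ge1$, $w^*\ne0$ and $\gamma=1/(4\|w^*\|)$. There is $\kappa\in(0,1]$ with the following property. Let $f=g_1-g_2$, where $g_1,g_2$ are convex, differentiable and $L$-Lipschitz on $\R^m$. Let $z,e:[0,h]\to\R^m$ be measurable, and suppose that for all $s$,
\[
\|e(s)\|\le\gamma,\qquad\ip{w^*}{\nabla f(z(s))}\le-\tfrac12,\qquad
\Big\|z(s)-z(0)-\int_0^s\big(e-\nabla f(z)\big)\Big\|\le\kappa h .
\]
Then $f(z(h))\le f(z(0))-\gamma^2h$.
\end{lemma}

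\begin{proof}
Replace $g_j$ by $(g_j(z(0)+h\,\cdot)-g_j(z(0)))/h$ and rescale the path. We may then assume $h=1$, $z(0)=0$ and $g_j(0)=0$.

Suppose there are counterexamples $(g^k_1,g^k_2,z^k,e^k)$ with $\kappa_k\to0$. Along a subsequence, $g_j^k\to g_j$ locally uniformly, while $\nabla g_j^k(z^k)\to G_j$ and $e^k\to e$ weakly in $L^2$. Put $V=G_1-G_2$. Then $z^k\to z$ uniformly, where $z$ is Lipschitz and $\dot z=e-V$. Almost everywhere, $\|e\|\le\gamma$ and $\ip{w^*}{V}\le-1/2$, so $\|V\|\ge2\gamma$.

Integrate the inequality $g_j^k(u)\ge g_j^k(z^k)+\ip{\nabla g_j^k(z^k)}{u-z^k}$ over any measurable set of times, and pass to the limit. Taking $u$ rational shows that $G_j(s)\in\partial g_j(z(s))$ for almost every $s$. For such $s$, the function $s'\mapsto g_j(z(s'))-\ip{G_j(s)}{z(s')}$ is minimized at $s$. Hence $(g_j\circ z)'=\ip{G_j}{\dot z}$ almost everywhere, and
\[
(g_1-g_2)(z(1))=\int_0^1\ip{V}{e-V}\le-2\gamma^2 .
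\]
This contradicts $(g_1^k-g_2^k)(z^k(1))>-\gamma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\noindent\textbf{Step 1: a teacher exists.}
Let $\rho_*=2^{-n}\min_\omega\rho(\omega)$. Choose $w$ with $F(w)<\rho_*\min\{1-d(y):d(y)<1\}$. After a small perturbation, $\ip{w}{\phi_\alpha}\ne0$ whenever $\phi_\alpha\ne0$. An episode that follows these signs has probability at least $\rho_*$, so it has $d(y)=1$. This is (T1). Multiplying the weights of units $n,n-1,\dots,1$ in turn by large constants keeps the signs and gives (T2).

Fix a teacher $w^*$ and let $\gamma=1/(4\|w^*\|)$, so that $\lambda B\le\gamma$.

\medskip\noindent\textbf{Step 2: limit states.}
We study limits of occupation measures on a compactified state space, as in the theory of stochastic persistence \cite{SBA11}. The logits form a Markov chain with update $\theta_\alpha\leftarrow\theta_\alpha+a\ip{\Xi}{\phi_\alpha}$. The episode probabilities and $\Xi$ are continuous functions of $(p_\alpha)$. So the same formula defines a Feller chain on the compact space $[-\infty,\infty]^{\text{nodes}}$, in which infinite logits never change.

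Apply the strong law for bounded martingale differences to a countable dense set of continuous functions. Almost surely, every weak limit point $\mu$ of the empirical measures of $\theta_0,\dots,\theta_{N-1}$ is invariant. Also $\frac1N\sum_{t<N}(1-r_t-F(w_t))\to0$ almost surely. It is therefore enough to show that $\int F\,d\mu=0$ for every such $\mu$.

Call a state $\theta$ \emph{clean} if every episode with $\pi_\theta(y)>0$ and $d(y)<1$ meets only finite logits. We claim that $\mu$-almost every state is clean. Put $m_\alpha=((2x_\alpha-1)\theta_\alpha)_+$ for $\alpha\in y$. We always have $\theta_\alpha\xi_\alpha\le1$. If $r=0$ and $m_\alpha>0$, then $\theta_\alpha\xi_\alpha\le-\lambda m_\alpha/2$. Hence
\[
\|w_{t+1}\|^2-\|w_t\|^2\le2n+B^2-a\lambda(1-r_t)\sum_{\alpha\in y_t}m_\alpha .
\]
Sum over $t$, truncate $m_\alpha$ at an integer $K$, and use the strong law again. Almost surely, for every $K$ and every limit point $\mu$,
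\[
\int\sum_y\pi_\theta(y)(1-d(y))\sum_{\alpha\in y}\min(K,m_\alpha)\,d\mu(\theta)\le\frac{2n+B^2}{a\lambda}.
\]
If $\pi_\theta(y)>0$ and $\alpha\in y$ has an infinite logit, then $m_\alpha=\infty$. Letting $K\to\infty$ proves the claim. This is the only place where $\lambda>0$ is used.

\medskip\noindent\textbf{Step 3: reduction to quiet stretches.}
Let $\psi_T(\theta)$ be the probability of at most $T^{1/4}$ failures in the first $T$ steps from $\theta$. Steps 4--7 show that
\begin{equation}\label{eq:quiet}
\liminf_{T\to\infty}\sqrt T\,\psi_T(\theta)>0\qquad\text{for every clean }\theta .
\end{equation}
Assume this, and run the stationary chain started from $\mu$. Let $E_t$ be the event that step $t$ fails and at most $T^{1/4}$ of the next $T$ steps fail. Considering the first one that occurs shows that at most $T^{1/4}+1$ of the events $E_0,\dots,E_T$ occur. By stationarity,
\[
\sqrt T\,\E\big[\one\{r_0=0\}\psi_T(\theta_1)\big]=\sqrt T\,\PP(E_0)\le\frac{\sqrt T\,(T^{1/4}+1)}{T+1}\to0 .
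\]
The state $\theta_1$ is clean almost surely. Fatou's lemma and \eqref{eq:quiet} then give $\int F\,d\mu=\PP(r_0=0)=0$.

\medskip\noindent\textbf{Step 4: completing a clean state with the teacher.}
Fix a clean state $\bar\theta$. The chain started there has logits $\bar\theta_\alpha+\ip{v_t}{\phi_\alpha}$, where $v_0=0$ and $v_{t+1}=v_t+a\Xi_t$. The support of the episode law $\pi_v$ does not depend on $v$, and from now on we consider only episodes in this support. After a success we still have $\Xi=\nabla\log\pi_v(y)$.

Call a node \emph{free} if $\bar\theta_\alpha$ is finite and $\phi_\alpha\ne0$. A \emph{deviation} is an output at a free node that differs from $\one\{\theta^*_\alpha>0\}$. Let $\hat q_\alpha$ be its probability at $\alpha$. Let $\mathcal D$ be the set of episodes containing a deviation, and put $D(v)=\pi_v(\mathcal D)$.

Every episode outside $\mathcal D$ has $d(y)=1$. If it meets an infinite logit, this holds because $\bar\theta$ is clean. Otherwise it holds by (T1). If $\mathcal D$ is empty, \eqref{eq:quiet} is immediate, so assume it is not.

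Let $\mathcal N$ be the set of free nodes that can be reached without a deviation. Then
\begin{equation}\label{eq:first}
D=\sum_{\alpha\in\mathcal N}\PP(\text{reach }\alpha)\,\hat q_\alpha .
\end{equation}
If $D\le\rho_*/2$, induction on the level shows that $\PP(\text{reach }\alpha)\ge\rho_*$ and $\hat q_\alpha\le D/\rho_*\le1/2$ for all $\alpha\in\mathcal N$. For $y\in\mathcal D$ with first deviation at $\alpha$, condition (T2) now gives
\[
\ip{w^*}{\nabla\log\pi_v(y)}\le CD-\tfrac12|\theta^*_\alpha|+\sum_{\beta\in y\text{ after }\alpha}|\theta^*_\beta|\le CD-1 .
\]
So there is $D_0>0$ such that
\begin{equation}\label{eq:dir}
\ip{w^*}{\nabla\log\pi_v(y)}\le-\tfrac12\qquad\text{for all }y\in\mathcal D,\text{ whenever }D(v)\le D_0 .
\end{equation}

For any $R$, some finite sequence of rewarded episodes leads to a point with $D\le e^{-R}$. This is Novikoff's perceptron argument. At each step, choose an episode outside $\mathcal D$ through the node of $\mathcal N$ with the largest $\hat q_\alpha$. Then $\ip{w^*}{v}$ grows by at least $aD/|\mathcal N|$. Meanwhile $\|v\|^2$ grows by at most a constant, because $\xi_\alpha\ip{v}{\phi_\alpha}\le1+|\bar\theta_\alpha|$ at free nodes. So $D>e^{-R}$ cannot persist.

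This sequence has positive probability and contains no failure. It therefore suffices to prove \eqref{eq:quiet} from a point $v_0$ with $D(v_0)\le e^{-R}$, for an $R$ of our choice.

\medskip\noindent\textbf{Step 5: a small tilt.}
Put $c_0=\min(1,\gamma^2)$ and $\delta=ac_0/64$. In the \emph{tilted} process, episodes are drawn from
\[
\tilde\pi_v(y)=\pi_v(y)\,\frac{1-\delta\one_{\mathcal D}(y)}{1-\delta D(v)} .
\]
Define
\[
\tilde F(v)=\sum_{y\in\mathcal D}\pi_v(y)\big(1-(1-\delta)d(y)\big),\qquad f=\log\tilde F,\qquad
\ell_t=\frac{a\tilde F(v_t)}{1-\delta D(v_t)}\le2 .
\]
Then $\max(F,\delta D)\le\tilde F\le D$. Successes contribute $-\nabla\tilde F/(1-\delta D)$ to the tilted mean of $\Xi$. Failures contribute a vector of norm at most $\lambda BF/(1-\delta D)$. Hence
\begin{equation}\label{eq:tilt}
v_{t+1}=v_t+\ell_t\big(e_t-\nabla f(v_t)\big)+M_{t+1}-M_t,\qquad\|e_t\|\le\gamma,
\end{equation}
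where $M_t$ is a martingale with $M_0=0$.

Outside $\mathcal D$ we have $\|\Xi\|^2\le B^2\sum_{\alpha\in y\cap\mathcal N}\hat q_\alpha$. By \eqref{eq:first}, the tilted mean of $\|\Xi\|^2$ is at most $4B^2D$. Also $\mathsf{KL}(\tilde\pi_v\|\pi_v)\le\chi^2(\tilde\pi_v\|\pi_v)\le4\delta^2D$. Given the past, the tilted process thus satisfies
\begin{equation}\label{eq:three}
\E\|M_{t+1}-M_t\|^2\le\frac{4B^2\ell_t}\delta,\qquad
\mathsf{KL}(\tilde\pi_{v_t}\|\pi_{v_t})\le\frac{4\delta\ell_t}a,\qquad
\PP(r_t=0)\le\frac{\ell_t}a .
\end{equation}

The function $f$ fits Lemma~\ref{lem:dc}. Let $g_2=\sum_{\alpha\text{ free}}\log(1+e^{\theta_\alpha})$. Each $\log\pi_v(y)+g_2$ is convex in $v$, so $g_1=f+g_2$ is convex, being a log-sum-exp of convex functions. Both are $L$-Lipschitz for some $L\ge1$. Moreover, $\nabla f$ is a convex combination of the vectors $\nabla\log\pi_v(y)$ with $y\in\mathcal D$. By \eqref{eq:dir}, $\ip{w^*}{\nabla f}\le-1/2$ whenever $f\le\log(\delta D_0)$.

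\medskip\noindent\textbf{Step 6: the tilted process learns.}
Let $S_t=\sum_{s<t}\ell_s$, which is known one step in advance. Put $L'=2L(2L+\gamma+1)$ and $\varepsilon=\kappa c_0/(16L')$. By Doob's inequality and \eqref{eq:three}, for $j\ge0$,
\[
\PP\Big(\sup_{t:\,S_t\le2^jR}\|M_t\|>\varepsilon2^{j-1}R\Big)\le\frac{16B^2}{\delta\varepsilon^22^jR}.
\]
For large $R$, the event $\mathcal E=\{\|M_t\|\le\varepsilon(R+S_t)\text{ for all }t\}$ therefore has probability at least $3/4$. We work on $\mathcal E$. There $S_t\to\infty$, since otherwise $v_t$ would be bounded and $\ell_t$ would be bounded below. Set $z(s)=v_t$ and $e(s)=e_t$ for $S_t\le s<S_{t+1}$.

Let $s_0=0$, $h_j=c_0(R+s_j)/(2L')$ and $s_{j+1}=s_j+h_j$. We show by induction that
\[
f(z(s_j))\le-c_0(R+s_j).
\]
This holds for $j=0$. For $s\in[s_j,s_{j+1}]$, equation \eqref{eq:tilt} gives
\[
\Big\|z(s)-z(s_j)-\int_{s_j}^s\big(e-\nabla f(z)\big)\Big\|\le4\varepsilon(R+s_j)+4(2L+\gamma)\le\kappa h_j,
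\]
provided $R$ is large. The term $4(2L+\gamma)$ accounts for the two incomplete steps. It follows that $\|z(s)-z(s_j)\|\le(2L+\gamma+1)h_j$, and so
\begin{equation}\label{eq:mid}
f(z(s))\le f(z(s_j))+L'h_j\le-c_0(R+s_j)/2 .
\end{equation}
For large $R$ this is below $\log(\delta D_0)$. Lemma~\ref{lem:dc} applies on $[s_j,s_{j+1}]$ and completes the induction.

Since $s_{j+1}\le2(R+s_j)$, inequality \eqref{eq:mid} gives $f(z(s))\le-c_0s/4$ for all $s$. Thus $\ell_t\le2e^{-c_0S_t/4}$, and $e^{c_0S_t/4}$ grows by at most $1$ per step. On $\mathcal E$ we conclude that
\[
S_T\le H_T:=(4/c_0)\log(T+1)\qquad\text{for all }T.
\]

\medskip\noindent\textbf{Step 7: removing the tilt.}
Use the tilted law at step $t<T$ as long as $S_{t+1}\le H_T$, and the true law afterwards. By Step 6, all $T$ steps are tilted with probability at least $3/4$. By \eqref{eq:three}, the expected number of failures in tilted steps is at most $H_T/a$, and the total divergence is at most $4\delta H_T/a$. For large $T$, Markov's inequality shows that this process has at most $T^{1/4}$ failures with probability at least $1/2$. Lemma~\ref{lem:kl} gives
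\[
\psi_T\ge\tfrac14e^{-8\delta H_T/a}=\tfrac14(T+1)^{-1/2}.
\]
This proves \eqref{eq:quiet} and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent\textbf{Part (1).} Relabel so that $d(\one)=1$. We first show that the chain spends a vanishing fraction of its time in any compact set.

Put $Q=\sum_iq_i$ and $d_k=d(\one-\ee_k)$. Separate the episodes with no zero, one zero and several zeros. Uniformly in $s\in[-1,1]^n$, this gives
\begin{gather*}
G(s):=\E e^{a\ip{s}{\xi}}-1=\sum_kq_kg_k(s)+O(Q^2),\\
g_k(s)=as_k+d_ke^{-as_k}+(1-d_k)e^{-a\lambda\sum_{j\ne k}s_j}-1 .
\end{gather*}
Let $\beta=1/(2n)$, $z=a\beta$ and $\lambda'=(n-1)\lambda\le1$. For $\delta\in(0,1)$ and $M>0$ to be chosen, define
\[
\chi_i=e^{-\delta(\theta_i-M)},\qquad f(\theta)=e^{\beta\sum_i\theta_i}\Big(1-\sum_i\chi_i\Big).
\]
With $G_0=G(\beta\one)$ and $G_i=G(\beta\one-\delta\ee_i)$, we have
\begin{equation}\label{eq:sub}
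Pf-f=G_0f+e^{\beta\sum_i\theta_i}\sum_i\chi_i(G_0-G_i).
\end{equation}
Suppose $f(\theta)>0$. Then $\theta_{\min}>M$ and $Q\le ne^{-M}$. Since $g_k(\beta\one)\ge z+e^{-z}-1>0$, we have $G_0\ge cQ$ for large $M$. Let $\chi^*=\max_i\chi_i$. Using $\lambda'e^{-\lambda'z}\le e^{-z}$, we get
\begin{align*}
\sum_i\chi_i\,\partial_ig_k(\beta\one)
&\ge a\big[\chi_k(1-d_ke^{-z})-\chi^*(1-d_k)e^{-z}\big]\\
&\ge a\chi^*\big[1-e^{-z}-\delta(\theta_k-\theta_{\min})\big].
\end{align*}
Also $q_k\le2Qe^{-(\theta_k-\theta_{\min})}$, so $\sum_kq_k(\theta_k-\theta_{\min})\le nQ$. Taylor expansion of $g_k$ now gives
\[
\sum_i\chi_i(G_0-G_i)\ge\delta\chi^*Q\big[a(1-e^{-z})-C\delta-CQ/\delta\big].
\]
This is nonnegative if we choose $\delta$ small and then $M$ large.

By \eqref{eq:sub}, the function $h=\max(f,0)$ satisfies $Ph\ge(1+cQ)h$ everywhere. Lemma~\ref{lem:step} gives $h(\theta_N)=O(\sqrt N)$. Hence $\sum_{t<N}\E[(Qh)(\theta_t)]=O(\sqrt N)$. For any compact $\mathcal K$, a fixed number of consecutive plays of $\one$ maps $\mathcal K$ into a compact subset of $\{f>0\}$, with probability bounded below. Therefore
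\begin{equation}\label{eq:null}
\sum_{t<N}\PP(\theta_t\in\mathcal K)=O(\sqrt N).
\end{equation}

Now let $Z=\sum_i(e^{\theta_i}+e^{-\theta_i})$, and let $k$ maximize $|\theta_k|$, so that $e^{|\theta_k|}\ge Z/(2n)$. With probability at least $F-2n/Z$, the step fails and unit $k$ plays its likelier action. Lemma~\ref{lem:step} gives
\[
\E\Delta\log Z\le\frac{\E\Delta Z}Z\le\frac{5na}Z-\frac{a\lambda}{8n}F .
\]
Since $\log Z>0$, summing gives $\sum_{t<N}\E F(\theta_t)\le C+C\sum_{t<N}\E[1/Z(\theta_t)]$. This is $o(N)$ by \eqref{eq:null}.

\medskip\noindent\textbf{Part (2).} Here $\tau=n>1+1/\lambda$, so $\ip{\theta}{b}\le F\,(C-c\|\theta\|)$ by Proposition~\ref{prop:pot}. Since $q_i\le F$, we also have $\E\|\xi\|^2\le2nF$. The function $V=\exp\sqrt{1+\|\theta\|^2}$ has Hessian of norm at most $2V$. For small $a$,
\[
\E\Delta V\le aFV\Big(\frac{C-c\|\theta\|}{\sqrt{1+\|\theta\|^2}}+Ca\Big)\le aF\,(C'-c'V).
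\]
Moreover $FV\ge q_1e^{|\theta_1|}\ge1/2$. Summing over time gives $\liminf_N\frac1N\sum_{t<N}\E F(\theta_t)\ge c'/(2C')$. \qed

\section{Noisy Rewards: Proof of Section \ref{sec:noise}}

We compare the costs of entering and leaving the neighborhood of $000$, in the manner of \cite{FW}, with estimates that are uniform in $a$. Constants depend only on $\eta$. Except where stated, $\lambda$ is sufficiently small in terms of $\eta$. Put
\[
\Lambda=\log(1/\lambda),\qquad K=\Lambda/4,\qquad\mathcal B=[-2\Lambda,2\Lambda]^3,\qquad\mathcal T=\{\max_i\theta_i\le-2K\}.
\]

\begin{lemma}[Entering the Trap]\label{lem:enter}
From any point of $\mathcal B$, the chain hits $\mathcal T$ within $T=\lceil C\Lambda/(a\lambda)\rceil$ steps with probability at least $\varrho=e^{-C\Lambda/a}$.
\end{lemma}

\begin{proof}
Let $M=8\log(64/\eta)$ and $Z=\sum_ie^{\theta_i}$. At each step, $k$ denotes the index of the largest logit.

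\emph{Phase I.} Run the true chain while $\max_i\theta_i>M$ and $\min_i\theta_i<-M$. For $j\ne k$,
\[
\partial_jJ\ge p_jq_j\big(\tfrac38p_k-\tfrac18q_k\big)\ge p_jq_j/8,\qquad\E\xi_j^2\le p_jq_j+\lambda^2 .
\]
By \eqref{eq:drift} and the bound $e^{-z}\le1-z+z^2$ on $[-1,1]$,
\[
\E e^{-a\xi_j/8}-1\le-\frac{a\lambda}8\big[F\,(1-2p_j)-\lambda/8\big].
\]
Since $F\ge\eta$, the bracket is at least $\eta/2$ when $\theta_j\le-2$. It is always at least $-2$. Hence
\[
\E\Delta e^{-\theta_j/8}\le a\lambda\big(1-\eta e^{-\theta_j/8}/16\big).
\]
Let $V=\min_l\sum_{j\ne l}e^{-\theta_j/8}$. The minimum is attained at $l=k$, and $V\ge64/\eta$ in this phase. So $\E\Delta V\le-a\lambda\eta V/32$. Initially $V\le2\lambda^{-1/4}$. With probability at least $1/2$, the phase therefore ends within $C\Lambda/(a\lambda)$ steps. In that case $\max_i\theta_i\le3\Lambda$ at its end, by Lemma~\ref{lem:step}.

\emph{Phase II.} Skip this phase if $\max_i\theta_i\le M$. Otherwise it starts with $\min_i\theta_i\ge-M$. While $\max_i\theta_i>M$, modify the chain to play $\one-\ee_k$ with probability $576q_k\le1/2$, and $\one$ otherwise. The divergence per step is at most
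\[
\sum_i\log(1/p_i)+576q_k\log576\le C\sum_ie^{-\theta_i}.
\]
Let $V_1=\sum_i(e^{-\theta_i}-\theta_i)$. Its partial derivative $-1/p_i$ changes by a factor at most $e$ within a step. There are three cases.
\begin{itemize}
\item A success at $\one$ has probability at least $1/4$ and lowers $V_1$ by at least $(a/e)\sum_ie^{-\theta_i}$.
\item A success at $\one-\ee_k$ has probability $288q_k$ and raises $V_1$ by at most $ea$.
\item A failure raises $V_1$ by at most $3ea\lambda$.
\end{itemize}
Thus
\[
\E\Delta V_1\le a\Big(-\tfrac1{12}\sum_ie^{-\theta_i}+864q_k+9\lambda\Big).
\]
A failure at $\one$ has probability at least $\eta/2$. Lemma~\ref{lem:step}, with $e^{\theta_k}\ge Z/3$ and $1/Z\le2q_k$, gives
\[
\E\Delta\log Z\le\frac{6a}Z-\frac{288aq_k}{12}-\frac{\eta a\lambda}{24}\le-12aq_k-\frac{\eta a\lambda}{24}.
\]
So $V=V_1+(240/\eta)\log Z$ satisfies $\E\Delta V\le-a\big(\frac1{12}\sum_ie^{-\theta_i}+\lambda\big)$. Initially $V\le C\Lambda$, and $V\ge0$ through the end of the phase. By optional stopping, the expected total divergence is at most $C\Lambda/a$, and the expected duration is at most $C\Lambda/(a\lambda)$.

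\emph{Phase III.} Play $000$ until the chain enters $\mathcal T$. The divergence per step is at most $Z$. Let $V=Z+\log Z$, so that $\Delta V\le(1+1/Z)\Delta Z$. A success has probability $\eta$ and gives $\Delta Z\le-ae^{\theta_k}p_k/2$, hence $\Delta V\le-aZ/18$. A failure gives $\Delta Z\le2a\lambda\sum_ip_i$, hence $\Delta V\le6a\lambda$. Outside $\mathcal T$ we have $Z\ge\sqrt\lambda$, so $\E\Delta V\le-ca(Z+\lambda)$. Initially $V\le C$, and $V\ge-\Lambda/2-1$ after every step of the phase. The bounds on divergence and duration from Phase II therefore hold here too.

Markov's inequality and Lemma~\ref{lem:kl}, applied to Phases II and III together, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
\emph{Tightness.} Every joint action fails with probability at least $\eta$. For every $\lambda\in(0,1]$, Lemma~\ref{lem:step} gives $\E\Delta e^{\pm\theta_i}\le3a-(a\lambda\eta/8)e^{\pm\theta_i}$. Hence
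\begin{equation}\label{eq:tight}
\limsup_t\E e^{\pm\theta_{t,i}}\le\frac{24}{\lambda\eta}.
\end{equation}
In particular, $\limsup_t\PP(\theta_t\notin\mathcal B)\le144\lambda/\eta$.

\emph{Staying in the trap.} Define
\[
U=\min\Big(1,\ \sum_ie^{K(\theta_i+K)/a}\Big),\qquad\varepsilon=3e^{-K(K-1)/a}.
\]
Then $U\le\varepsilon$ on $\mathcal T$. We claim that $PU\le U+\varepsilon$ everywhere. This is clear where $U=1$. Where $U<1$, every $p_j$ is at most $e^{-K}$. A success with $x_i=1$ needs a second unit to output $1$, so it has probability at most $2p_ie^{-K}$. A success with $x_i=0$ has probability at least $\eta/2$. On a failure, $\xi_i\le\lambda$. Therefore
\[
\E e^{K\xi_i}-1\le2p_i-\eta Kp_i/4+2K\lambda .
\]
If $\theta_i>-2K$, then $p_i\ge\sqrt\lambda/2$ and the right side is negative. If $\theta_i\le-2K$, the $i$th term of the sum is at most $\varepsilon/3$ after the step. This proves the claim.

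\emph{Comparison.} We have $T/\varrho\le e^{C\Lambda/a}$, so $T\varepsilon/\varrho\to0$ as $\lambda\to0$, uniformly in $a\in(0,1]$. The claim gives $P^TU\le U+T\varepsilon$ everywhere. On $\mathcal B$, Lemma~\ref{lem:enter} and the strong Markov property give $P^TU\le1-\varrho+\varrho(T+1)\varepsilon\le1-\varrho/2$. Thus
\[
P^TU\le U+T\varepsilon-\tfrac\varrho2\,\one\{\theta\in\mathcal B,\ U=1\}.
\]
Average this over time and use $0\le U\le1$. The long-run expected fraction of time in $\mathcal B\cap\{U=1\}$ is at most $2T\varepsilon/\varrho$. Where $U<1$ we have $J\le\eta+3e^{-K}$. Consequently,
\[
\limsup_N\E\bar r_N\le\eta+3e^{-K}+144\lambda/\eta+2T\varepsilon/\varrho\le2\eta
\]
for $\lambda\le\lambda_0(\eta)$.

For $\lambda>\lambda_0$, inequality \eqref{eq:tight} shows that for all large $t$, with probability at least $1/2$, the state lies in a compact set depending only on $\eta$. On that set, $J$ is bounded away from its supremum $1-\eta$. This gives the second bound.
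\end{proof}

\section{Decreasing Step Sizes: Proofs of Section \ref{sec:decr}}

\begin{proof}[Proof of Theorem \ref{thm:team}]
We adapt the \L ojasiewicz argument for stochastic gradient methods \cite{Ta15} to the state-dependent factor $F$. The \L ojasiewicz inequality says that an analytic function $\Psi$ satisfies $|\Psi-\Psi(\theta^*)|^\vartheta\le C\|\nabla\Psi\|$ near any point $\theta^*$, for all $\vartheta<1$ close enough to $1$.

\emph{Removing the noise.} Choose $\beta\in(1-\nu,\nu-1/2)$, and put $\varepsilon_t=(t+1)^{-\beta}$ and $\zeta_t=\xi_t-b(\theta_t)$. The martingale $\sum_ta_t\zeta_t/\varepsilon_t$ is bounded in $L^2$, so it converges almost surely. Summation by parts gives $\sum_{s\ge t}a_s\zeta_s=o(\varepsilon_t)$. Define
\[
z_t=\theta_t+\sum_{s\ge t}a_s\zeta_s,\qquad g_t=\|\nabla\Psi(z_t)\|,\qquad R_t=\sum_{s\ge t}a_s\varepsilon_s^2=O(t^{1-\nu-2\beta}).
\]
Then $z_{t+1}-z_t=a_tF(\theta_t)\nabla\Psi(\theta_t)$, and $\|\nabla\Psi(\theta_t)-\nabla\Psi(z_t)\|\le\varepsilon_t$ for large $t$. Since the Hessian is bounded, $W_t=\Psi(z_t)-2R_t$ eventually satisfies
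\begin{equation}\label{eq:asc}
W_{t+1}-W_t\ge\tfrac14a_tF(\theta_t)g_t^2+a_t\varepsilon_t^2 .
\end{equation}
Hence $\Psi(\theta_t)$ has a limit in $(-\infty,\infty]$. If $\|\theta_t\|\to\infty$, then \eqref{eq:psi} forces $F(\theta_t)\to0$.

\emph{Convergence to a point.} Otherwise $z_t$ has an accumulation point $\theta^*$, and $D_t=\Psi(\theta^*)-W_t$ eventually decreases to $0$. Since $\nu+2\beta-1>\beta$, we can choose $\vartheta$ so that $R_t^\vartheta=O(\varepsilon_t)$. For large $t$ with $z_t$ in a small ball around $\theta^*$, we have $F(\theta_t)\ge c$ and $D_t^\vartheta\le C(g_t+\varepsilon_t)$. By \eqref{eq:asc},
\[
D_t^{1-\vartheta}-D_{t+1}^{1-\vartheta}\ge(1-\vartheta)\frac{D_t-D_{t+1}}{D_t^\vartheta}\ge ca_t(g_t+\varepsilon_t)\ge c\|z_{t+1}-z_t\| .
\]
Start at a late time when $z_t$ is close to $\theta^*$. The remaining path is then too short to leave the ball. It has finite length, so $\theta_t\to\theta^*$. Finally, $\sum_ta_tb(\theta_t)$ converges and $\sum_ta_t=\infty$, so $b(\theta^*)=0$.

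\emph{Part (1).} By Proposition~\ref{prop:pot}, $\Psi\to-\infty$ at infinity, which excludes $\|\theta_t\|\to\infty$. Critical points satisfy $|\Psi|\le C$, so they lie in a compact set. On that set $F\ge c$.

\emph{Part (2).} We have $\Delta\Psi\ge a_t\ip{\nabla\Psi}{\zeta_t}-Ca_t^2$. By Doob's inequality, from any time and state, the probability that $\Psi$ ever falls by more than $K$ is $O(K^{-2})$. Critical values of $\Psi$ are bounded. So the probability that $J\to1$ tends to one as the current value of $\Psi$ tends to infinity.

It remains to show that arbitrarily large values of $\Psi$ can be reached. Relabel so that \eqref{eq:tau} is attained at $\one$, with weights $u\in[0,1]^n$. If $u_j<1$, feasibility forces $d(\one-\ee_j)=1$. Consider the following sequence of rewarded episodes.

First play $\one$ until $\min_i\theta_i\ge R$. The map $\theta\mapsto\theta+a_t\sigma(-\theta)$ is $1$-Lipschitz, so all logits are then $R+O(1)$. Next, for each $j$ with $u_j<1$ in turn, play $\one-\ee_j$ until $\theta_j\le Ru_j$. Each such step lowers $\theta_j$ by between $a_t/2$ and $a_t$, so these stages use a total step size of $O(R)$. Outside its own stage, a logit is at least $-1$ and increasing, so it moves by $O(\log R)$ by Lemma~\ref{lem:step}.

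We reach $Ru+O(\log R)$ with positive probability. Since $\Psi$ is Lipschitz, \eqref{eq:ray} shows that its value there tends to infinity with $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
Index the units by $i\in\mathbb Z/3\mathbb Z$, and let unit $i$ have weights $(u_i,v_i)$. The contexts are as follows, and all inputs not listed are zero.
\begin{itemize}
\item Context $i$ has probability $200/606$. Unit $i$ has input $(1,0)$, and $r=x_i$.
\item Context $(i,s)$, for $s=\pm1$, has probability $1/606$. Unit $i$ has input $(s,4)$ and unit $i-1$ has input $(0,1)$. The reward is $0$ exactly when $2x_{i-1}-1=s$.
\end{itemize}
Write $p_i=\sigma(u_i)$ and $q_i=1-p_i$. Applying \eqref{eq:drift} in each context gives the mean update $b(w)$:
\begin{align*}
606\,b_{u_i}&=200\,q_i(p_i+\lambda q_i)-\lambda\sum_{s=\pm1}\sigma(sv_{i-1})\tanh(u_i/2+2sv_i),\\
606\,b_{v_i}&=-\lambda H_i,\qquad H_i=\tanh(v_i/2)+4\sum_{s=\pm1}\sigma(sv_{i-1})\tanh(su_i/2+2v_i).
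\end{align*}

\emph{The equilibrium is unique.} At a zero of $b$, the first equation gives $200\lambda q_i\le\lambda$. So $q_i\le1/200$ and $u_i>0$. For $u_i>0$, the function $H_i$ is strictly increasing in both $v_{i-1}$ and $v_i$, and it vanishes when both are zero. Thus $H_i=0$ implies $\operatorname{sign}v_i=-\operatorname{sign}v_{i-1}$. On a cycle of length three, this forces $v=0$. The first equation becomes $200q_i(1-(1-\lambda)q_i)=\lambda(1-2q_i)$, which has exactly one solution in $(0,1/2)$. So $b$ has a unique zero $w^\circ$, and there $k=\tanh(u_i/2)\ge0.99$ for all $i$.

\emph{The equilibrium is unstable.} At $w^\circ$ we have
\[
\partial H_i/\partial u_j=0,\qquad\partial H_i/\partial v_i=\tfrac12+8(1-k^2),\qquad\partial H_i/\partial v_{i-1}=2k .
\]
The Jacobian of $b$ is block triangular, and its $v$-block is circulant. Two of its eigenvalues have real part
\[
\frac\lambda{606}\Big(k-\tfrac12-8(1-k^2)\Big)>0 .
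\]

\emph{The weights do not converge.} We use \cite[Theorem~1]{P90}. It concerns a stochastic approximation with a smooth mean field, steps of order $t^{-\nu}$ with $\nu\in(1/2,1]$, and bounded martingale noise $\zeta_t$. It states that convergence to a linearly unstable zero has probability zero if, near that zero, the conditional mean of $\ip{\zeta_t}{e}_+$ is bounded below by a positive constant for all unit vectors $e$.

In context $(i,s)$, two rewarded episodes that differ only in $x_i$ give updates that differ by $(s,4)$ in the weights of unit $i$. These six vectors span $\R^6$, so the noise condition holds near $w^\circ$ by compactness. Any finite limit of $w_t$ must be a zero of $b$, because $\sum_ta_t\zeta_t$ converges and $\sum_ta_t=\infty$. Hence almost surely $w_t$ has no finite limit.

\emph{The weights are bounded.} In each context, $|\theta_j\,\partial_jJ|\le1$ and $\theta_j\tanh(\theta_j/2)\ge|\theta_j|-1$. Keeping only the penalty terms of the contexts $(i,s)$ gives
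\[
\ip{w}{b(w)}\le C-\frac\lambda{606}\sum_i\Big(|v_i|+\big(|u_i|-4|v_i|\big)_+\Big).
\]
This is negative outside a ball of some radius $R$. The function $V=(\|w\|-R)_+^2$ has a Lipschitz gradient, so $\E\Delta V\le Ca_t^2$. By supermartingale convergence, $w_t$ is bounded almost surely. Each weight is the logit of some unit in some context, so the action probabilities do not converge either.
\end{proof}

\end{document}
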